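# Exact Multi-task Causal Learning on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Aglietti, Damoulas, Álvarez and González (2020) couple the intervention functions of a causal model by writing them as integral transforms of a shared base function, under a restriction on how the outcome is confounded. We give a causal operator that is valid for every acyclic graph with unobserved confounders, whether or not the effects are identifiable, and we prove a converse. For positive finite models, its range is exactly the set of families of intervention functions compatible with the graph and the interventional laws of the covariates. For continuous models on compact domains with densities bounded above and below, almost every draw from the resulting Gaussian process (GP) prior comes from a compatible causal model. We also give a necessary and sufficient graphical condition for one regression function to suffice. The existence of such a function can be decided in polynomial time, while minimizing its number of inputs is NP-hard.

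## 1 Introduction

A clinical or industrial process can usually be manipulated at several points, and few of the possible experiments are affordable. It therefore matters what one experiment reveals about the others.

Consider a prescription $Z$, the dose actually taken $A$, the blood concentration $M$ and a recovery score $Y$. The patient's unrecorded health affects both dose and recovery, which gives the graph

$$Z\to A\to M\to Y,\qquad A\leftrightarrow Y. \tag{1}$$

Each set of manipulated variables has an *intervention function*, which maps the imposed values to the mean of $Y$. A joint model of these functions can err in two ways. It may impose a relation that the true system violates, or it may miss a relation and waste experiments. This paper constructs a model that does neither.

### 1.1 Motivation and Contributions

Theorem 3.1 of Aglietti et al. (2020) expresses all intervention functions through $\mathbb E[Y\mid \mathrm{do}(\mathrm{Pa}(Y)),C]$, where $C$ consists of variables directly confounded with $Y$. It assumes that no such variable has both an incoming and an outgoing directed edge, which excludes graph (1). The assumption is also not sufficient as stated (§5.3). Our contributions are as follows.

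- We construct a causal operator for every graph and show that its base functions can be chosen freely, so that it misses no relation (Theorem 3.1).
- We determine which regressions $\mathbb E[Y\mid\mathrm{do}(I),C]$ can serve alone as a base function. Outside our criterion no reconstruction has a nontrivial worst-case guarantee, even a nonlinear one that knows every mechanism except that of $Y$ (Theorem 3.2).
- We characterize the graphs that have a single base function of this kind, and determine the complexity of finding the smallest (Theorems 3.3 and 3.4).

### 1.2 Related work

Later methods for sharing information between interventions restrict the model. Sussex et al. (2023) learn individual mechanisms without hidden confounding. Javidian (2026) derives a cross-intervention kernel for identifiable linear Gaussian models, with a first-order approximation in nonlinear ones. Our operator is nonparametric and exact.

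The closest structural results concern observational laws. Drton and Richardson (2008) and Evans and Richardson (2019) index discrete parameters by bidirected-connected sets. Evans (2018) uses mean-zero perturbations to show that a discrete latent variable model has the same dimension as its nested Markov relaxation. We borrow both ideas. Our conclusion covers all interventions at once, and it is an equality of sets at every positive finite covariate model. Our base functions are joint cumulants, and the recursion defining them is classical (see Speed, 1983).

Identification is completely understood for observational data (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006) and for fully recorded experiments (Lee et al., 2019; Kivva et al., 2022). For partially recorded experiments, Lee and Bareinboim (2020) give a sufficient criterion, and Lee and Shpitser (2020) prove completeness for ancestral marginals. Freni et al. (2026) characterize the validity of the front-door formula.

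The positive half of Theorem 3.2 is an application of Tian and Pearl's calculus. The new half is the converse, which allows arbitrary recorded sets and alters only the outcome mechanism. One step of it adapts the hedges and parity models of Shpitser and Pearl. Akbari et al. (2022) used vertex cover, as we do, to prove hardness of a different design problem.

## 2 Background and Problem setup

Let $\mathcal G$ be a directed acyclic graph (DAG) on *covariates* $V$, latent variables $U$ and an outcome $Y$. Latent variables have no parents. The outcome has no children; its descendants do not affect intervention functions and are removed.

We write $\mathrm{Pa}(T)$ for the covariates with a child in $T$, and $\bar T=T\cup\{Y\}$. We write $a\leftrightarrow b$ if $a$ and $b$ share a latent parent. A set is *connected* if the bidirected edges among its members connect it.

A *model* has three ingredients.

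- Each latent variable has a law on an arbitrary measurable space, and the latent variables are independent.
- Each covariate $k$ has a jointly measurable conditional density $p_k(v_k\mid\text{parents})$ with respect to a probability measure $\mu_k$. For fixed $v_k$, it is bounded in the parents. Some event has $\mu_k$-probability strictly between 0 and 1.
- The outcome has a bounded conditional mean $g(\text{parents})$.

A $\sigma$-finite reference measure can be replaced by an equivalent probability measure, so ordinary continuous densities are included. A model is *positive* if all $p_k>0$, and *regular* if all $p_k$ lie between two positive constants. On finite state spaces we take $\mu_k$ to have full support.

For $T\subseteq V$, define

$$q_T(v)=\mathbb E_U\prod_{k\in T}p_k,\qquad h_T(v)=\mathbb E_U\Big[g\prod_{k\in T}p_k\Big], \tag{2}$$

with all covariate arguments evaluated at $v$. Thus $q_T$ is the density of $T$ when the other covariates are set by intervention. The ratio $h_T/q_T$ is the conditional mean of $Y$ in that experiment.

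### 2.1 Problem setup

Let $X\subseteq V$ be the manipulable covariates, and put

$$\mathbf T=\{t_S:\emptyset\ne S\subseteq X\},\qquad t_S(x)=\mathbb E[Y\mid\mathrm{do}(S=x)].$$

As in Aglietti et al. (2020), a causal operator may use the interventional laws of the covariates, that is, the functions $q_T$. Two models on $\mathcal G$ are *covariate-equivalent* if they have the same $\mu_k$ and the same $q_T$. Given a model, a family $\mathbf T$ is *attainable* if it belongs to some covariate-equivalent model. We seek a linear description of the attainable families, and a prior supported on them.

## 3 Exact multi-task learning of intervention functions

This section answers one question: *what do the graph and the covariate laws force the intervention functions to have in common?* We describe the shared structure in §3.1 and turn it into a GP model in §3.2.

### 3.1 The latent structure of an arbitrary DAG

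The proofs are collected in the appendix.

**Definition 3.1.** Let $\mathcal K$ be the family of sets $K\subseteq V$ for which $\bar K$ is connected, including $K=\emptyset$. For $K\subseteq V$:

- The *base set* is $B_K=K\cup\mathrm{Pa}(\bar K)$.
- A *sink* of $K$ is a member of $K$ with no child in $\bar K$.
- $\mathcal F_K$ is the space of measurable functions of $v_{B_K}$ whose $\mu_k$-integral in each sink $k$ is zero.
- For $S$ disjoint from $K$, the *integrating measure* $\pi_{S,K}(x)$ is the law of the covariates when $S$ is set to $x$ and each $k\in K$ is set to an independent draw from $\mu_k$.

The *base functions* of a model are the unique solution of the triangular system

$$h_T=\sum_{K\subseteq T}f_K\,q_{T\setminus K},\qquad T\subseteq V. \tag{3}$$

Call a function of $v_{B_K}$ *summable* if it has the form

$$\sum_j\lambda_j\prod_{b\in B_K}\phi_{j,b}(v_b),\qquad |\phi_{j,b}|\le1,\qquad \sum_j|\lambda_j|^{1/(|K|+1)}<\infty,$$

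with measurable factors. Every function on a finite space is summable. So is the restriction of a $C^\infty$ function to a compact box, as one sees by multiplying by a cutoff and expanding in a Fourier series.

**Theorem 3.1. Exact causal operator.** *Let $\mathcal G$ be any graph as in §2.*

*(a) In every model, $f_K\in\mathcal F_K$ for $K\in\mathcal K$, and $f_K=0$ otherwise. For every $S\subseteq V$ and every $x$,*

$$t_S(x)=L_S(f)(x):=\sum_{K\in\mathcal K,\ K\cap S=\emptyset}\int f_K\,d\pi_{S,K}(x). \tag{4}$$

*(b) Conversely, take any regular model and any summable functions $f_K\in\mathcal F_K$, $K\in\mathcal K$. Some covariate-equivalent regular model has exactly these base functions.*

If $Y$ is unconfounded, then $\mathcal K=\{\emptyset\}$ and (4) is the operator of Aglietti et al.

Their base function also appears in a confounded case. Let $\bar C$ be the bidirected component of $Y$. Suppose the members of $C$ have no observed parents, are not parents of $Y$, and are not confounded with each other. If $\mu_k$ is the marginal law of $k$ for $k\in C$, then the $f_K$ are the ANOVA components of $\mathbb E[Y\mid\mathrm{do}(\mathrm{Pa}(Y)),C]$.

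Covariate-equivalent models share the operator $L=(L_S)$, so the two parts combine as follows.

**Corollary 3.1. Attainable families.** *For a regular model with finite covariate state spaces, the set of attainable families is the linear space $L\big(\bigoplus_{K\in\mathcal K}\mathcal F_K\big)$.*

Hence every valid relation among the intervention functions, linear or not, follows from (4). No numerical range is prescribed for $Y$ here. Prescribing one would add inequalities.

We next ask when one regression can replace the family $(f_K)$. A *pair* consists of disjoint sets $I,C\subseteq V$. Its base set is $B=I\cup C$, and its regression is

$$F_{I,C}(i,c)=\mathbb E[Y\mid\mathrm{do}(I=i),C=c].$$

**Definition 3.2.** Fix $B\subseteq V$ and $S\subseteq V$. Vertices outside $\bar B$ are *hidden*. A *hidden path* is a directed path whose interior vertices are hidden.

- For $T\subseteq\bar B$, let $\Lambda(T)$ be the set of hidden vertices with a hidden path to $T$.
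- The latent projection $\mathcal G_B$ (Verma and Pearl, 1990) has vertex set $\bar B$. It has $a\to b$ if there is a hidden path from $a$ to $b$, and $a\leftrightarrow b$ if $\Lambda(a)\cap\Lambda(b)\neq\emptyset$.
- $A_S$ is the set of vertices, including $Y$, with a directed path to $Y$ that contains no vertex of $S$.
- $D_S\subseteq B$ is defined so that $\bar D_S$ is the bidirected component of $Y$ in the projection of the induced graph $\mathcal G[A_S]$ onto $\bar B\cap A_S$.
- A *hedge* for $D_S$ is a nonempty $H\subseteq B\setminus D_S$ such that, in $\mathcal G_B$, the set $H\cup\bar D_S$ is connected and every member of $H$ has a child in it.

The pair $(I,C)$ is *admissible for $S$* if three conditions hold:

- **(A1)** $\Lambda(\bar D_S)\cap S=\emptyset$;
- **(A2)** $D_S\subseteq C$;
- **(A3)** $C$ contains no hedge for $D_S$.

**Theorem 3.2. Transfer from one regression.** *Admissibility can be tested in polynomial time, and the following dichotomy holds.*

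*(a) If $(I,C)$ is admissible for $S$, then in every positive model*

$$t_S(x)=\int F_{I,C}\,d\pi_S(x).$$

*Here $\pi_S(x)$ is a probability measure computed from $p(c\mid\mathrm{do}(i))$ and the law of $B\cap A_S$ under $\mathrm{do}(S=x)$.*

*(b) Suppose none of $(I_1,C_1),\dots,(I_m,C_m)$ is admissible for $S$, and let $\varepsilon>0$. There are two finite regular models with $Y\in\{-1,1\}$ that differ only in the mechanism of $Y$ and have $F_{I_j,C_j}\equiv0$ for every $j$. For some $x$, one has $t_S(x)\ge1-\varepsilon$ and the other has $t_S(x)\le-1+\varepsilon$.*

Call a pair *universal* if it is admissible for every nonempty $S\subseteq X$. For $s\in X$, let $\Delta_s$ be the set $D_{\{s\}}$ computed with $B=V$. Put

$$C^*=\bigcup_{s\in X}\Delta_s,\qquad I^*=\mathrm{Pa}(C^*\cup\{Y\})\setminus C^*.$$

**Theorem 3.3. Existence of a single base function.** *The following are equivalent:*

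1. *A universal pair exists.*
2. *For every $s\in X$, the set $C^*$ contains no hedge for $\Delta_s$ in $\mathcal G_V$.*
3. *The pair $(I^*,C^*)$ is universal.*

*They hold whenever all functions in $\mathbf T$ are identifiable from the observational law.*

Identifiability is the standing assumption of Aglietti et al. Under it, therefore, no further graphical condition is needed. The obstruction in their Theorem 3.2 disappears once the base set may be enlarged.

By (A1), a universal base set contains every manipulable parent of $Y$. Other parents can sometimes be omitted, and doing so optimally is hard.

**Theorem 3.4. Smallest base set.** *Given $\mathcal G$, $X$ and an integer $r$, it is NP-complete to decide whether a universal pair with $|B|\le r$ exists. This holds even when $U=\emptyset$.*

### 3.2 The exact DAG-GP model

**Likelihood.** An experiment at $(S,x)$ returns $t_S(x)$ plus independent Gaussian noise.

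**Prior.** For each $K\in\mathcal K$, draw an independent zero-mean GP $\tilde f_K$ on $B_K$ with a radial basis function (RBF) kernel $\kappa_K$. Let $\Pi_K$ subtract the $\mu_k$-average in each sink in turn. Put $f_K=\Pi_K\tilde f_K$ and $\mathbf T=L(f)$. Then $\mathbf T$ is a GP with covariance

$$\mathrm{Cov}[t_S(x),t_{S'}(x')]=\sum_{\substack{K\in\mathcal K\\K\cap(S\cup S')=\emptyset}}\iint(\Pi_K\otimes\Pi_K)\kappa_K\;d\pi_{S,K}(x)\,d\pi_{S',K}(x').$$

**Posterior.** Conditioning on the experimental results is ordinary GP regression with this covariance.

**Corollary 3.2. Support of the prior.** *Consider a regular model whose covariates take values in compact subsets of $\mathbb R$. Almost every draw from the prior is attainable. Conversely, the family $\mathbf T$ of every covariate-equivalent model with continuous base functions lies in the support of the prior, for the supremum norm.*

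## 4 A view from above

The choice of operator depends on what is known about the covariates. If their interventional laws are available, (4) applies to every graph. These laws need not be identifiable from observational data, and the number of terms in (4) can be exponential in the size of the bidirected component of $Y$.

If the effects are identifiable, the pair $(\emptyset,V)$ is universal. The standard identification algorithm then supplies the measures in Theorem 3.2(a) from observational data. A single regression may, however, obey constraints that a generic GP prior ignores, as §5.1 shows.

## 5 Examples

### 5.1 A previously excluded graph

In graph (1) we have $\mathcal K=\{\emptyset,\{A\}\}$, and

$$f_\emptyset(m)=t_M(m),\qquad f_{\{A\}}(z,a,m)=p(a\mid z)\big(\mathbb E[Y\mid\mathrm{do}(z,m),a]-t_M(m)\big).$$

Equation (4) gives $t_A(a)=\int f_\emptyset(m)\,p(m\mid a)\,d\mu_M$ and

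$$t_Z(z)=\iint\big[f_\emptyset(m)\,p(a\mid z)+f_{\{A\}}(z,a,m)\big]\,p(m\mid a)\,d\mu_A\,d\mu_M.$$

Theorem 3.3 also provides the single base function $\mathbb E[Y\mid\mathrm{do}(z,m),a]$. That function is not free, because its average over $p(a\mid z)$ cannot depend on $z$. Centring $f_{\{A\}}$ in $a$ enforces this constraint.

### 5.2 A graph without a single base function

Take $W\to Z\to A\to Y$ and $A\leftrightarrow Y$, with all covariates manipulable. Then $C^*=\{A\}$ is a hedge for $\Delta_A=\emptyset$, so no universal pair exists. Nevertheless, (4) gives

$$t_A=f_\emptyset,\qquad t_Z(z)=\int\big[f_\emptyset(a)\,p(a\mid z)+f_{\{A\}}(z,a)\big]d\mu_A,\qquad t_W(w)=\int t_Z(z)\,p(z\mid w)\,d\mu_Z.$$

Here $A$ is not a sink, so $f_{\{A\}}$ is unconstrained. In a finite regular model every pair of functions $(t_A,t_Z)$ is therefore attainable, while $t_W$ is determined by $t_Z$.

### 5.3 The earlier condition is not sufficient

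Let $U_1,U_2,Z$ be fair signs and let $\xi_1,\xi_2,\xi_3$ be signs of mean $1/2$, all independent. Put

$$A=U_1U_2\xi_1,\qquad W=U_2\xi_2,\qquad M=AWZ\xi_3,\qquad Y=MU_1.$$

The graph has $A,W,Z\to M\to Y$ and $Y\leftrightarrow A\leftrightarrow W$. All effects are identifiable, since no variable has a child in its own bidirected component. Only $A$ is directly confounded with $Y$, and it has no observed parent. The hypotheses of Theorem 3.1 of Aglietti et al. therefore hold.

Yet $\mathbb E[Y\mid\mathrm{do}(m),a]$ and $\mathbb E[Y\mid\mathrm{do}(m)]$ vanish identically, while $t_Z(z)=z/8$. So $t_Z$ is not an integral transform of either. The set $C^*=\{A,W\}$ supplies the missing input.

## 6 Conclusions

Every causal graph has a causal operator. For finite regular models, its range is precisely the set of attainable intervention functions. One regression suffices exactly under conditions (A1)–(A3). Our results treat the integrating measures as known, and we have not studied the effect of estimating them or evaluated the model empirically.

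## 7 Broader Impact

Sharing results across experiments can reduce the number of interventions performed on people or ecosystems. The guarantees above assume a correct graph. In particular, an omitted confounder can make the prior enforce false relations.

## Appendix: Proofs

### A.1 Preliminary facts

For $T\subseteq B\subseteq V$, define $q^B_T(b)$ and $h^B_T(b)$ as in (2), but take the expectation over all hidden variables under $\mathrm{do}(B=b)$. For $B=V$ these are $q_T$ and $h_T$. They are finite by our boundedness assumptions.

By the truncated factorization, $q^B_T$ is the density of $T$ under intervention on $B\setminus T$. In a positive model we use the everywhere-defined version $F_{B\setminus T,T}=h^B_T/q^B_T$. The following facts are essentially those of Tian and Pearl (2002).

**Lemma A.1.** *Read parents, children and bidirected edges in $\mathcal G_B$.*

1. *$q^B_T$ depends only on $T$ and its parents. Likewise, $h^B_T$ depends only on $T$ and the parents of $\bar T$.*
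2. *If $k\in T$ has no child in $T$, then $\int q^B_T\,d\mu_k=q^B_{T\setminus k}$. If it has no child in $\bar T$, then also $\int h^B_T\,d\mu_k=h^B_{T\setminus k}$.*
3. *If $T=T_1\sqcup T_2$ and no bidirected edge joins $\bar T_1$ to $T_2$, then $q^B_T=q^B_{T_1}q^B_{T_2}$ and $h^B_T=h^B_{T_1}q^B_{T_2}$.*

*Proof.* The hidden arguments of the factor belonging to $n\in\bar B$ lie in $\Lambda(n)$. For $N\subseteq\bar B$, the set $\Lambda(N)$ contains all hidden parents of its members. Under $\mathrm{do}(B=b)$, its law thus depends only on the parents of $N$, and disjoint sets of this form are independent. This gives 1 and 3. In 2, the value $b_k$ occurs only as the first argument of $p_k$, which integrates to one. ∎

### A.2 Proof of Theorem 3.1(a)

We use induction on $|T|$ in

$$f_T=h_T-\sum_{K\subsetneq T}f_Kq_{T\setminus K}.$$

By Lemma A.1(1), $f_T$ depends only on $B_T$.

*Disconnected sets.* Let $\bar T_1$ be the component of $Y$ in $\bar T$, and suppose $T_2=T\setminus T_1$ is nonempty. By induction, only sets $K\subseteq T_1$ contribute to the sum. Lemma A.1(3) and (3) give

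$$f_T=q_{T_2}\Big(h_{T_1}-\sum_{K\subseteq T_1}f_Kq_{T_1\setminus K}\Big)=0.$$

*Centring.* Let $k$ be a sink of $T$, and integrate the recursion in $v_k$. The term $h_T$ becomes $h_{T\setminus k}$.

If $k\notin K$, then $f_K$ does not depend on $v_k$. These terms of the sum become

$$\sum_{K\subseteq T\setminus k}f_K\,q_{(T\setminus k)\setminus K}=h_{T\setminus k}.$$

If $k\in K\subsetneq T$, then $q_{T\setminus K}$ does not depend on $v_k$ and $k$ is a sink of $K$. The term then integrates to zero by induction. Hence $\int f_T\,d\mu_k=0$.

*The operator.* Put $T=V\setminus S$ and fix $v_S=x$. Then $t_S(x)=\int h_T\,d\mu_T$, where $\mu_T=\bigotimes_{k\in T}\mu_k$. Also, $q_{T\setminus K}$ is the density of $\pi_{S,K}(x)$ with respect to $\mu_T$. So (4) follows by integrating (3), provided each term is integrable.

Unrolling the recursion writes $f_Kq_{T\setminus K}$ as a finite linear combination of products $h_{T_0}q_{T_1}\cdots q_{T_r}$, where the $T_l$ are disjoint with union $T$. Each product is bounded in absolute value by $\|g\|_\infty\prod_{l=0}^rq_{T_l}$. The last product integrates to one, because it is the density of $T$ when each block uses its own independent copy of $U$. ∎

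### A.3 Proof of Theorem 3.1(b)

*Step 1: local factors.* For each covariate $k$, choose an event $E_k$ with $0<\mu_k(E_k)<1$ and put $s_k=\mathbf 1_{E_k}-\mu_k(E_k)$. This function has mean zero and is bounded away from zero in absolute value.

Take a summable expansion of $f_K$ and apply $\Pi_K$ term by term. Since $\Pi_Kf_K=f_K$, we may assume that all sink factors have mean zero and that all factors are bounded by 2.

Consider one product $\prod_{b\in B_K}\phi_b$. The set $B_K$ is the disjoint union of the sinks and $\mathrm{Pa}(\bar K)$. Distribute the factors among the vertices of $\bar K$ as follows.

- A sink $k$ keeps $\phi_k$.
- Any other $k\in K$ keeps $s_k$ and gives $\phi_k/s_k$ to one of its children in $\bar K$.
- Each $b\in B_K\setminus K$ gives $\phi_b$ to one of its children in $\bar K$.

Then multiply the share of each of the $|K|+1$ vertices by $|\lambda_j|^{1/(|K|+1)}$, and give the sign of $\lambda_j$ to $Y$.

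Use one index $j$ for the terms of all the expansions, and let $K_j$ be the set to which term $j$ belongs. We obtain

$$f_K=\sum_{j:K_j=K}\ \prod_{n\in\bar K_j}\psi_{j,n},\qquad \sum_{j:\,n\in\bar K_j}\|\psi_{j,n}\|_\infty<\infty\quad\text{for each }n.$$

Here $\psi_{j,Y}$ depends only on $\mathrm{Pa}(Y)$. For a covariate $k$, the factor $\psi_{j,k}$ depends only on $k$ and $\mathrm{Pa}(k)$, and $\int\psi_{j,k}\,d\mu_k=0$.

Multiply every covariate factor by a small $\eta>0$, and multiply $\psi_{j,Y}$ by $\eta^{-|K_j|}$. The products are unchanged. By regularity we can thus arrange that $\sum_j\|\psi_{j,k}\|_\infty\le\frac12\inf p_k$ for every $k$.

*Step 2: the new model.* For each $j$, choose a spanning tree of bidirected edges on $\bar K_j$. For each edge $e$ of this tree, append a new independent fair sign $\alpha_{j,e}$ to a common latent parent of its endpoints. For $n\in\bar K_j$, let $\alpha_{j,n}=\prod_{e\ni n}\alpha_{j,e}$. Define

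$$p_k'=p_k+\sum_{j:\,k\in K_j}\alpha_{j,k}\psi_{j,k},\qquad g'=\sum_j\alpha_{j,Y}\psi_{j,Y},$$

and let $Y=g'$. Each $p'_k$ integrates to one and lies between positive constants. The function $g'$ is bounded, and each mechanism reads only its parents. So this is a regular model on $\mathcal G$.

*Step 3: averaging the signs.* For $J\subseteq\bar K_j$,

$$\mathbb E\prod_{n\in J}\alpha_{j,n}=\begin{cases}1&\text{if }J=\emptyset\text{ or }J=\bar K_j,\\0&\text{otherwise.}\end{cases} \tag{5}$$

Indeed, in the second case some tree edge has exactly one endpoint in $J$. Signs with different indices $j$ are independent.

Expand $\prod_{k\in T}p_k'$ as an absolutely convergent series. In each term, every $k$ chooses either $p_k$ or an index $j$. Every $\bar K_j$ contains $Y$, which makes no choice. By (5), only $\prod_{k\in T}p_k$ survives the averaging. Thus $q'_T=q_T$.

In the expansion of $g'\prod_{k\in T}p'_k$, the outcome chooses exactly one index $j$. A term survives precisely when $K_j\subseteq T$, all of $K_j$ chooses $j$, and every other $k$ chooses $p_k$. Hence

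$$h'_T=\sum_{j:K_j\subseteq T}q_{T\setminus K_j}\prod_{n\in\bar K_j}\psi_{j,n}=\sum_{K\in\mathcal K,\ K\subseteq T}f_Kq_{T\setminus K}.$$

By uniqueness in (3), the new model has base functions $f_K$. ∎

### A.4 Proof of Theorem 3.2(a)

Write $D=D_S$ and $F_T=h^B_T/q^B_T$, so that $F_C=F_{I,C}$.

*Step 1: from $C$ to $D$.* Start with $T=C$, which contains $D$ by (A2). Apply the following moves in $\mathcal G_B$ for as long as possible.

- If $k\in T\setminus D$ has no child in $\bar T$, remove it. By Lemma A.1(2),
 $$F_{T\setminus k}=\int F_T\,\frac{q^B_T}{q^B_{T\setminus k}}\,d\mu_k,$$
 and the weight is a probability density in $b_k$.
- If $\bar T$ is disconnected, replace it by the component $\bar T_1$ of $Y$, which contains $\bar D$. By Lemma A.1(3), $F_{T_1}=F_T$.

In both moves the new $q^B$ can be computed from the old one. For the first move this is Lemma A.1(2). For the second, list $T$ in topological order as $k_1,k_2,\dots$ and put $T^l=\{k_1,\dots,k_l\}$. Successive integration gives every $q^B_{T^l}$. By Lemma A.1(3) and telescoping,

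$$q^B_{T_1}=\prod_{l:\,k_l\in T_1}q^B_{T^l}\big/q^B_{T^{l-1}}.$$

If no move applies and $T\ne D$, then $T\setminus D$ is a hedge. Conversely, neither move removes a vertex of a hedge contained in $T$. So the procedure reaches $D$ exactly when (A3) holds. Conditions (A1) and (A2) are reachability checks, so this gives the polynomial-time test.

Composing the moves yields a Markov kernel $P$, computed from $p(c\mid\mathrm{do}(i))$, such that $F_D=PF_{I,C}$.

*Step 2: from $D$ to $t_S$.* Put $\Lambda=\Lambda(\bar D)$. By (A1), $\Lambda\subseteq A_S$.

Suppose $n\in A_S$ has a parent in $\Lambda(d)$, where $d\in\bar D$. Follow a directed path inside $A_S$ from $n$ to $Y$, up to its first vertex $n'$ in $\bar B$. Then either $n'=d$, or $n'\leftrightarrow d$ in the projection of $\mathcal G[A_S]$. So $n'\in\bar D$, and hence $n\in\bar D\cup\Lambda$.

Now write $t_S(x)$ as the integral of $g$ against the mechanisms of $A_S\setminus\{Y\}$. By the previous paragraph, the variables in $\Lambda$ occur only in the factors belonging to $\bar D\cup\Lambda$. All other arguments of those factors lie in $B$.

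Integrating out $\Lambda$ turns these factors into $h^B_D=F_D\,q^B_D$. We obtain the same expression if we first replace $g$ by $F_D$. Therefore

$$t_S(x)=\mathbb E[F_D(B)\mid\mathrm{do}(S=x)].$$

The function $F_D$ involves only coordinates in $B\cap(A_S\cup S)$. To sample from $\pi_S(x)$, draw these coordinates under $\mathrm{do}(S=x)$, fix the other coordinates arbitrarily, and apply $P$. ∎

### A.5 Proof of Theorem 3.2(b)

First take one inadmissible pair and write $D=D_S$. We build a model with $|g|\le1$, $F_{I,C}\equiv0$ and $t_S(x)\ne0$.

*Conventions.* Each vertex other than $Y$ holds a finite list of signs, called registers. Given the parents, these are drawn independently with means in $(-1,1)$, so the model is regular. Each covariate holds one unused fair register.

A *noise* is a new independent sign of mean $1/2$. To *send* a register along a directed path, give each interior vertex a new register equal to the preceding one times a noise. The final vertex *receives* the last of these registers as an argument of its mechanism, and stores no copy.

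The value $x$ sets every register of $S$ to $+1$. The construction has three layers.

*Layer 1.* For $d\in\bar D$, let $r_d$ be the product of the signs that $d$ receives in this layer, and put $R=\prod_{d\in\bar D}r_d$. Let $z$ list the registers of this layer held by vertices of $B$. We choose the layer and a constant $\rho\in[0,1]$ so that

$$\text{under every }\mathrm{do}(I=i):\quad D\not\subseteq C\ \text{ or }\ \mathbb E[R\mid z]=\rho, \tag{6}$$

$$\text{under }\mathrm{do}(S=x):\quad \mathbb E R\ne\rho. \tag{7}$$

**Case 1: (A2) fails.** Leave the layer empty, so that $R=1$, and take $\rho=0$.

**Case 2: (A2) holds and (A1) fails.** There is a hidden path from some $s\in S\setminus B$ to $\bar D$. Shorten it so that $s$ is its only vertex in $S$. Put a fair sign at $s$, send it along the path, and take $\rho=0$. The list $z$ is empty. Under $\mathrm{do}(I=i)$ the sign $R$ is fair, while under $\mathrm{do}(S=x)$ it has positive mean.

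**Case 3: (A1) and (A2) hold, and $H\subseteq C$ is a hedge.** For each $k\in H$, choose a child $\sigma(k)\in H\cup\bar D$. Choose also a bidirected neighbour $\tau(k)$ that is one step closer to $\bar D$ within $H\cup\bar D$. Then do the following.

- Put a fair sign $u_k$ at a vertex $w_k\in\Lambda(k)\cap\Lambda(\tau(k))$. Send it to $k$ and to $\tau(k)$ along hidden paths.
- Give $k$ a register $z_k$, equal to a noise times the product of all signs that $k$ receives in this layer. Send $z_k$ to $\sigma(k)$ along a hidden path.

Under $\mathrm{do}(I=i)$, no register of this layer is overwritten. In the product of all signs received by $H\cup\bar D$, each $u_k$ occurs twice and each $z_k$ once. Up to noises, the signs received by $H$ also multiply to $\prod_kz_k$. Hence $R$ is the product of all noises in the layer. Let $\rho>0$ be its mean.

Given the noises, the equation for $z_k$ expresses $u_k$ through $z$ and those $u_l$ with $\tau(l)=k$. Solving in order of decreasing distance from $\bar D$ shows that $u\mapsto z$ is injective, hence bijective. So $z$ is uniform and independent of the noises, which proves (6).

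For (7), choose $k$ with $\tau(k)\in\bar D$. By (A1), the path from $w_k$ to $\tau(k)$ avoids $S$. The only other route by which $u_k$ can reach $R$ runs from $w_k$ through $k,\sigma(k),\sigma^2(k),\dots$ until it meets $\bar D$.

If this route avoided $S$, it would lie in $A_S$. Then $k\leftrightarrow\tau(k)$ would hold in the projection of $\mathcal G[A_S]$, contradicting $k\notin D$. So a register on this route is overwritten under $\mathrm{do}(S=x)$. Consequently $u_k$ occurs exactly once in $R$, and $\mathbb ER=0\ne\rho$.

*Layer 2.* Choose a bidirected spanning tree of $\bar D$ in the projection of $\mathcal G[A_S]$. Each edge $e$ comes from a hidden vertex with hidden paths, inside $A_S$, to both endpoints. Put two fair signs $\alpha_e,\beta_e$ at that vertex, and send each along both paths. Neither intervention overwrites these registers.

Let $\alpha_d$ and $\beta_d$ be the products of the signs of each kind received by $d$. Put

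$$m_d=\tfrac13(r_d\beta_d+\alpha_d)\quad(d\in D),\qquad m_Y=\tfrac13(r_Y\beta_Y-\rho\,\alpha_Y).$$

Give each $d\in D$ a register $o_d$ with conditional mean $m_d$. Under either intervention, for any set $J\subseteq D$ of vertices that are not intervened on,

$$\mathbb E\Big[m_Y\prod_{d\in J}o_d\ \Big|\ \text{layer 1}\Big]=\gamma\,(R-\rho)\,\mathbf 1\{J=D\}, \tag{8}$$

where $\gamma>0$ is a constant.

To see this, replace each $o_d$ by $m_d$ and expand. Each term labels the vertices of $\bar J$ by $\alpha$ or $\beta$, and leaves the others unlabelled. If the two ends of a tree edge are treated differently, one of its fair signs occurs exactly once, and the term has mean zero. Since $Y$ is labelled, only $J=D$ with a constant labelling survives. The two constant labellings contain equally many noises, so they share the factor $\gamma$.

*Layer 3.* Send each $o_d$ to $Y$ along a directed path in $A_S$, and call the received sign $\tilde o_d$. Put

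$$g=m_Y\prod_{d\in D}\tilde o_d.$$

Under $\mathrm{do}(S=x)$, layers 2 and 3 are untouched. By (8), $t_S(x)$ is a positive multiple of $\mathbb ER-\rho$, which is nonzero by (7).

Under $\mathrm{do}(I=i)$, (6) and (8) give $\mathbb E[m_Y\prod_{d\in J}o_d\mid z]=0$ for every $J\subseteq D\cap C$. These monomials span all functions of $o_{D\cap C}$, so

$$\mathbb E[m_Y\mid z,o_{D\cap C}]=0.$$

This remains true if we also condition on the third-layer noises and the unused registers, which are independent of the first two layers. Together with $i$, the conditioning variables then determine every register of $C$ and every $\tilde o_d$. Hence $F_{I,C}\equiv0$.

*Several pairs.* Run the $m$ models independently side by side, and multiply their functions $g$. Under $\mathrm{do}(I_j)$ and given $C_j$, the copies remain independent and the $j$th factor has mean zero. So all $m$ regressions vanish. The value $\delta=t_S(x)$ is a product of nonzero numbers. After changing the sign of $g$ if necessary, $\delta>0$.

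*Amplification.* Run an odd number $n$ of independent copies of this model. For each copy, let the outcome mechanism draw a sign whose mean is that copy's $g$, and let $Y$ be the majority of these signs.

Under $\mathrm{do}(I_j)$ and given $C_j$, the signs are independent and fair, so $F_{I_j,C_j}\equiv0$. Under $\mathrm{do}(S=x)$ they are independent with mean $\delta$, so $t_S(x)\to1$ as $n\to\infty$. The second model outputs $-Y$. ∎

### A.6 Proof of Theorem 3.3

**Lemma A.2.** *A pair that is admissible for $S_1$ and for $S_2$ is admissible for $S=S_1\cup S_2$.*

*Proof.* For $l=1,2$ we have $A_S\subseteq A_{S_l}$ and $D_S\subseteq D_{S_l}$. This gives (A1) and (A2).

Suppose $H\subseteq C$ is a hedge for $D_S$. Then $H\setminus D_{S_l}$ is either empty or a hedge for $D_{S_l}$, so $H\subseteq D_{S_l}$ for both $l$. By (A1) for $S_1$ and $S_2$, the set $H\cup\Lambda(H\cup\bar D_S)$ avoids $S$.

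Each vertex of this set has a directed path through the set to $\bar D_S$, so the set lies in $A_S$. Thus $H\cup\bar D_S$ is connected in the projection of $\mathcal G[A_S]$. This gives $H\subseteq D_S$, a contradiction. ∎

*1 implies 2.* If $(I,C)$ is universal, then so is $(I,V\setminus I)$. Otherwise Theorem 3.2(b) would give a model with $F_{I,V\setminus I}\equiv0$ and some $t_S\not\equiv0$. Averaging would give $F_{I,C}\equiv0$, contradicting Theorem 3.2(a).

The pair $(I,V\setminus I)$ has base set $V$. So (A2) gives $C^*\subseteq V\setminus I$, and (A3) then gives statement 2.

*2 implies 3.* The set $B^*=I^*\cup C^*$ contains every observed parent of $C^*\cup\{Y\}$. For a vertex $n$ of the latter set, $\Lambda(n)$ therefore consists of its latent parents. So $\mathcal G_{B^*}$ and $\mathcal G_V$ agree on $C^*\cup\{Y\}$.

Fix $s\in X$ and compute $D_{\{s\}}$ with base set $B^*$. It contains $\Delta_s$. For the reverse inclusion, suppose a covariate $b\in B^*$ is joined to $d\in\bar\Delta_s$ by a bidirected edge in the projection of $\mathcal G[A_{\{s\}}]$. Then a latent parent of $d$ has a hidden path to $b$ inside $A_{\{s\}}$. The second vertex of this path shares that latent parent with $d$, so it lies in $\Delta_s\subseteq B^*$. It is therefore not hidden, and equals $b$. Hence $D_{\{s\}}=\Delta_s$.

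Conditions (A1) and (A2) for $\{s\}$ are now immediate, and (A3) is statement 2. Lemma A.2 extends admissibility to every nonempty $S\subseteq X$.

That 3 implies 1 is trivial.

Finally, suppose $(\emptyset,V)$ is inadmissible for some $S$. The two models of Theorem 3.2(b) then have the same observational law and different $t_S$. So identifiability makes $(\emptyset,V)$ universal. ∎

### A.7 Proof of Theorem 3.4

By Lemma A.2, universality needs only $|X|$ admissibility tests, so the problem is in NP.

We reduce from vertex cover. Let $\Gamma$ be an undirected graph with nonempty edge set $E$. For each node $i$, create a set $Z_i$ of $\deg(i)+1$ parentless covariates, each a parent of $Y$. For each ordered pair $(i,j)$ of adjacent nodes, create a path $a_{ij}\to c_{ij}\to Y$. Add edges from all of $Z_i$ to $a_{ij}$, and from all of $Z_j$ to $c_{ij}$. Let $X$ consist of the $a_{ij}$.

We show that the smallest universal base set has size $4|E|$ plus the vertex cover number of $\Gamma$.

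*Lower bound.* Let $(I,C)$ be universal, and put $N=\{i:Z_i\subseteq B\}$. By (A1), $B$ contains $a_{ij}$ or $c_{ij}$ for every $(i,j)$.

Let $i\notin N$, let $j$ be a neighbour of $i$, and let $b$ be the first of $a_{ij},c_{ij}$ that lies in $B$. A hidden member of $Z_i$ gives $b\leftrightarrow Y$. This edge survives intervention on $a_{ji}$, so $b\in C$ by (A2).

Now take $S=\{a_{ij}\}$. Then $b\notin D_S$: this is clear if $b=a_{ij}$, and follows from (A1) otherwise. Since $\{b\}$ is not a hedge, $b$ has no child in $\bar D_S$. In particular $Y$ is not its child in $\mathcal G_B$, which forces both $a_{ij}$ and $c_{ij}$ into $B$. Also $c_{ij}\notin D_S$, which forces $j\in N$.

So $N$ is a vertex cover, and

$$|B|\ge\sum_{i\in N}(2\deg(i)+1)+\sum_{i\notin N}2\deg(i)=4|E|+|N|.$$

*Upper bound.* Given a vertex cover $N$, take $I=\emptyset$ and

$$C=X\cup\bigcup_{i\in N}Z_i\cup\{c_{ij}:i\notin N\}.$$

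This set has $4|E|+|N|$ elements. Conditions (A1) and (A2) hold because $X\subseteq B=C$.

The only members of $B$ with a hidden parent are the $a_{ij}$ with $i\notin N$, so only they can have bidirected edges. The only child of such a vertex is $c_{ij}$, which has no bidirected edge. No hedge can therefore exist. ∎

### A.8 Proof of Corollary 3.2

An RBF process on $\mathbb R^d$ has mean-square derivatives of every order. By Sobolev embedding, its paths are almost surely $C^\infty$. Their restrictions are summable, and $\Pi_K$ preserves summability. Theorem 3.1 then shows that almost every draw is attainable.

The support of a centred Gaussian measure on a separable Banach space is the closure of its reproducing kernel Hilbert space (van der Vaart and van Zanten, 2008). For the RBF kernel on a compact set, that space is dense in the continuous functions (Steinwart, 2001). Every continuous family $(f_K)$ is thus in the support of $(\tilde f_K)$.

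The map $(\tilde f_K)\mapsto L\big((\Pi_K\tilde f_K)\big)$ is continuous for the supremum norm, and $\Pi_K$ fixes $\mathcal F_K$. The second claim now follows from Theorem 3.1(a). ∎
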